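# ON EXACT POLYNOMIAL RATES OF STRONG APPROXIMATION FOR LINEAR ARRAYS AND NONPARAMETRIC REGRESSION ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $p>2$. We show that sums $\sum e_if(x_i)$ of independent, centred, uniformly bounded errors can be coupled with Gaussian sums, uniformly over a class of weight functions and for every design, with mean error $O(n^{1/p})$, if and only if the combinatorial discrepancy of the class is $O(n^{1/p})$. No logarithmic factor is lost. The upper bound also covers random design, and errors satisfying a Lorentz moment condition. For a countable class of sets with shatter function $O(m^V)$, $V>1$, it approximates the empirical process of any distribution at rate $n^{-1/(2V)}$ in mean. For rectangles it gives the almost sure rate $o(n^{1/r})$ for every fixed multivariate design and identically distributed errors with $r>2$ moments.

*Key words and phrases.* Discrepancy, fixed design, Gaussian coupling, linear array, nonparametric regression, strong approximation.

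## 1. Introduction.

Consider observations
$$Y_i=g(x_i)+e_i,\qquad 1\le i\le n,$$
with design points $x_i\in\mathbb R^d$ and independent centred errors $e_i$. The random part of a linear estimator of $g$ is a weighted sum
$$S(f)=\sum_{i=1}^n e_if(x_i).\tag{1.1}$$
As location, bandwidth and sample size vary, $f$ ranges over a class $\mathcal F$. One would like to replace the $e_i$ by independent normal variables while changing all the sums (1.1) very little. Limit theorems for the estimator then become Gaussian calculations.

For partial sums along a line this is achieved by the theorems of Komlós, Major and Tusnády [14] and Sakhanenko [25]. Hall [13] observed that the available embeddings do not reach kernel estimators with fixed multivariate design, one obstacle being that the design points have no natural order. He therefore proved his law of the iterated logarithm by direct arguments.

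Our aim is to determine which polynomial rates of embedding are possible for an arbitrary design and an arbitrary class of weights. The answer involves no ordering. It depends only on the *discrepancy* of $\mathcal F$, which measures how small the sums (1.1) can be made when the $e_i$ are freely chosen signs. For each $p>2$, the best constants in the bounds $O(n^{1/p})$ for coupling and for discrepancy agree up to a factor depending only on $p$.

The sharpest earlier multivariate results use dyadic partitions of a cube. For the uniform empirical process and Vapnik–Chervonenkis classes of sets with regular boundaries, Massart [17] obtained the rate $n^{-1/(2d)}$ up to logarithms, and Rio [22] reduced the extra factor to $(\log n)^{1/2}$. Beck [2] had shown, by methods from irregularities of distribution, that $n^{-1/(2d)}$ cannot be improved for balls. Cattaneo and Yu [6] obtain faster rates for Lipschitz classes. Bounds for general distributions come from other couplings [3, 5], at a cost in the exponent. Rio [21, 23] treated errors on a lattice and reached the optimal rate under moment conditions for rectangles in the plane; see [4] for dependent fields.

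For half-spaces our theorem removes the last logarithm, together with every assumption on the design. The resulting order cannot be improved in general. For rectangles it gives Sakhanenko's inequality in every dimension.

Our method is not dyadic. Interpolation with Stein kernels, as in [7, 16], reduces the problem to bounding the diagonal of an averaged Hessian. That Hessian is the volatility of a martingale which stays in the convex hull of $\mathcal F$, and so it is nearly of low rank. The main work is to show that the diagonals of such symmetric matrices form a set of small Gaussian width. Martingales have been used for high-dimensional couplings in [10, 11]. Lemma 3.2 adapts the $\ell$-position and Pisier's $K$-convexity argument [20], which were connected with discrepancy, up to logarithms, in [9]. Lemma 3.3 uses the variational description of convex least squares in [8]. The lower bound uses the partial colouring argument of [12].

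Section 2 states the theorem and derives its consequences. Section 3 contains the lemmas, and Section 4 the proof.

## 2. Main theorem.

Let $\mathcal F$ be a countable class of measurable real functions on a measurable space $\mathscr X$. Fix $p>2$ and put
$$\operatorname{disc}(m)=\sup_{x_1,\dots,x_m\in\mathscr X}\ \min_{\varepsilon\in\{-1,1\}^m}\ \sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\varepsilon_if(x_i)\Big|,\qquad A=\sup_{m\ge1}\frac{\operatorname{disc}(m)}{m^{1/p}}.$$
Let $(X_i,e_i)$, $1\le i\le n$, be independent random elements of $\mathscr X\times\mathbb R$, not necessarily identically distributed. Define
$$S(f)=\sum_{i=1}^n\big[e_if(X_i)-E\{e_if(X_i)\}\big],\qquad M=\int_0^\infty\Big\{\sum_{i=1}^nP(|e_i|>t)\Big\}^{1/p}dt.$$
If $|e_i|\le1$, then $M\le n^{1/p}$. For identically distributed errors, $M=n^{1/p}\int_0^\infty P(|e_1|>t)^{1/p}dt$. This is finite when some moment of order greater than $p$ is finite.

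By *fixed design* we mean that $X_i=x_i$ is nonrandom and $Ee_i=0$. A centred Gaussian process with the covariance of $S$ can then be realized as $\sum z_if(x_i)$, with independent normal $z_i$ having the same means and variances as the $e_i$. Countability of $\mathcal F$ is no restriction in this case.

For the converse, let the $e_i$ be centred Bernoulli variables with success probability $10^{-3}$. Write $w(t)$ for the supremum, over fixed designs with at most $t$ points, of the least value of $E\sup_f|\sum(e_i-z_i)f(x_i)|$ among all couplings of $(e_i)$ and $(z_i)$. Thus $w(t)=0$ for $t<1$.

**THEOREM.** (i) *If $A$ and $M$ are finite, then on an enlarged probability space there is a centred Gaussian process $Z$, with the same covariance as $S$, such that*
$$\Big\{E\sup_{f\in\mathcal F}|S(f)-Z(f)|^p\Big\}^{1/p}\le C_pAM,\tag{2.1}$$
*where $C_p$ depends only on $p$.*

(ii) *There are absolute constants $C<\infty$ and $0<c<1$ such that, for every $\mathcal F$ and $m$,*
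$$\operatorname{disc}(m)\le C\sum_{j\ge0}w(c^jm).\tag{2.2}$$

*In particular, $A$ and $\sup_m m^{-1/p}w(m)$ are equal up to a factor depending only on $p$.*

The theorem concerns polynomial rates, and (2.1) is a bound in $L^p$ for each $n$. We do not claim logarithmic rates, or an almost sure bound at the critical exponent $1/p$.

**COROLLARY 2.1.** *Let $\mathcal F$ consist of the indicators of a countable class of sets which cuts at most $c_0m^V$ subsets from any $m$ points, where $V>1$. Put $p=2V/(V-1)$.*

(a) *For every fixed design, and identically distributed errors with $\int_0^\infty P(|e_1|>t)^{1/p}dt<\infty$, the left side of (2.1) can be made $O(n^{1/2-1/(2V)})$.*

(b) *The empirical process of a sample from any distribution can be coupled with its Brownian bridge so that the supremum distance is $O(n^{-1/(2V)})$ in $L^p$.*

*The constants do not depend on the design or its distribution.*

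PROOF. Matoušek [18] proved that $\operatorname{disc}(m)=O(m^{1/2-1/(2V)})$ for such classes. Apply (2.1), taking $e_i\equiv1$ for (b). □

Half-spaces in $\mathbb R^d$, $d\ge2$, have $V=d$. Their discrepancy is at least a constant multiple of $m^{1/2-1/(2d)}$ [1]. By (2.2), the $O$ in (a) cannot be replaced by $o$ uniformly over designs, even for two-valued errors.

**COROLLARY 2.2.** *If $A<\infty$ and $2\le r<p$, then for every fixed design the $z_i$ can be chosen so that*
$$E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^n(e_i-z_i)f(x_i)\Big|^r\le C_{p,r}A^r\sum_{i=1}^nE|e_i|^r.\tag{2.3}$$

PROOF. We use a truncation which preserves two moments. Given a centred variable $e$ and $\tau>0$ with $\tau^2\ge Ee^2$, put $\pi=\tau^{-2}E\{e^2I(|e|>\tau)\}$. Let $\mathcal E$ be the union of $\{|e|>\tau\}$ and an independent event of probability $\pi$. Then $\pi\le P(\mathcal E)\le2\pi$ and $E(e^2\mid\mathcal E)\le2\tau^2$. On $\mathcal E$, replace $e$ by its conditional mean plus an independent random sign times its conditional standard deviation. The resulting variable $e'$ has the same mean and variance as $e$, and $|e'|\le2\tau$.

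Apply this to each $e_i$ with $\tau^r=\sum E|e_i|^r$. Then $\sum\pi_i\le1$ and $\sum E|e_i'|^r\le C\tau^r$. The quantity $M$ for the $e_i'$ is therefore at most $C\int_0^{2\tau}(\tau/t)^{r/p}dt\le C\tau$, and (2.1) applies to them.

Also $\sum E|e_i-e_i'|\le C\tau$ and $\sum E|e_i-e_i'|^r\le C\tau^r$. Rosenthal's inequality for nonnegative variables gives $E(\sum|e_i-e_i'|)^r\le C\tau^r$. Since $|f|\le\operatorname{disc}(1)\le A$, (2.3) follows. □

**COROLLARY 2.3.** *Let $x_1,x_2,\dots$ be any sequence in $\mathbb R^d$. Let the errors be independent and identically distributed with mean $0$, variance $1$ and $E|e_1|^r<\infty$, where $r>2$. Then there are independent standard normal $z_i$ such that*
$$\sup_R\Big|\sum_{i=1}^n(e_i-z_i)I(x_i\in R)\Big|=o(n^{1/r})\quad\text{almost surely},\tag{2.4}$$
*the supremum being over all rectangles with sides parallel to the axes.*

PROOF. Truncate $e_i$ as above with $\tau=i^{1/r}$. Fubini's theorem gives $\sum\pi_i<\infty$ and $\sum i^{-2}E|e_i'|^{2r}<\infty$. In particular, $e_i=e_i'$ for all large $i$.

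Rectangles in $\mathbb R^{d+1}$ have discrepancy bounded by a power of $\log m$ ([19], Chapter 4), so $A<\infty$ for every $p$. Apply (2.3) with exponent $2r$ to the errors $e_i'$ at the points $(i,x_i)$, independently on the blocks $2^k\le i<2^{k+1}$. For each $\epsilon>0$, the probabilities that the $k$th block error exceeds $\epsilon2^{k/r}$ are summable. Use the Borel–Cantelli lemma and add the blocks. □

The moment condition is necessary, since (2.4) forces $e_n=o(n^{1/r})$.

For the estimator of [13], let $K$ have bounded variation and vanish on $[a,\infty)$, and let $h_n$ decrease. Only indices with $|x-x_i|<ah_i$ are ever used. Let $N_n$ count those up to $n$, and suppose $N_n\to\infty$. Applying (2.4) to the distances $|x-x_i|$ along this subsequence and summing by parts gives
$$\sum_{i=1}^n(e_i-z_i)K(|x-x_i|/h_n)=o(N_n^{1/r})\quad\text{almost surely}.$$
Under the assumptions of [13], both $N_n$ and the denominator of the estimator are of order $nh_n^d$. With $r>2$ error moments, the estimator therefore differs from its normal-error version by $o\{(nh_n^d)^{1/r-1}\}$, in every dimension.

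## 3. Preparatory lemmas.

Put $\theta=1/p$ and $p'=p/(p-1)$. Constants $C$ depend only on $p$. We write $G$ for a standard normal vector, $|\cdot|$ for the Euclidean norm, $\delta_i$ for the coordinate vectors and $P_J$ for projection onto the coordinates in $J$. The Gaussian width of a set is $\ell(U)=E\sup_{u\in U}|\langle u,G\rangle|$. The operator, Hilbert–Schmidt and trace norms carry the subscripts op, HS and tr. Let $\kappa_k=\log(en/k)$. We use the inequalities of Dudley and Sudakov freely [20].

In Lemmas 3.1–3.5, $T\subset\mathbb R^n$ is compact, convex and symmetric, with nonempty interior. We assume that for all $J$ and all real $k>0$,
$$P_JT\text{ is covered by at most }e^k\text{ balls of radius }|J|^{1/2}k^{-1}(k/n)^\theta.\tag{3.1}$$
Put $\|x\|_T=\sup_{f\in T}\langle f,x\rangle$. The dual norm, whose unit ball is $T$, is denoted by $\|\cdot\|_*$.

Call a set *$(a,k)$-small* if it is covered by at most $e^k$ translates of a set $U$ with $\sup_U|u|\le ak^{-1/2}$ and $\ell(U)\le a$. Orthogonal projections preserve this property.

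**LEMMA 3.1.** *The set $P_JT$ is $(C(|J|/k)^{1/2}(k/n)^\theta,k)$-small. If $T'$ is any $(a,k)$-small set and $s>0$, then*
$$E\sup_{f\in2T'}\{s\langle f,G\rangle-\tfrac12|f|^2\}\le C(s^2k+a^2/k).\tag{3.2}$$

PROOF. Let $\rho$ be the radius in (3.1), and take $U=\{u\in2P_JT:|u|\le2\rho\}$. The entropy of $P_JT$ at radius $\epsilon$ is at most $k(\rho/\epsilon)^{1/(1-\theta)}$. Since $\theta<1/2$, Dudley's integral gives $\ell(U)\le Ck^{1/2}\rho$.

For (3.2), write $f=2(v+u)$, where $v$ is one of at most $e^k$ centres and $u\in U$. Then $|f|^2/2\ge|v|^2-2a^2/k$. For each $v$, the variable $\exp\{(2s\langle v,G\rangle-|v|^2)/(2s^2)\}$ has mean one. So the left side of (3.2) is at most $2s^2k+2sa+2a^2/k$. □

**LEMMA 3.2.** *Let $q=2/(1-\theta)$. There is a positive definite matrix $B$ such that $\operatorname{tr}B^{-q}\le Cn$ and $BT$ is $(C\kappa_k^3,k)$-small for $1\le k\le n$.*

PROOF. Put $T_j=\{f\in T:|f|\le2^jn^{-1/2}\}$. Among invertible matrices, minimize
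$$(qn)^{-1}\operatorname{tr}(B^\top B)^{-q/2}+\sum_{j\ge1}j^{-3}E\sup_{f\in T_j}\langle f,BG\rangle.$$
The minimum is attained, because $T$ has nonempty interior. By orthogonal invariance we may take $B$ positive definite. Let $Y_j=Y_j(G)\in T_j$ be the almost surely unique maximizer in the $j$th term. Differentiation gives
$$n^{-1}B^{-q-1}=D:=\sum_jj^{-3}E(Y_jG^\top).\tag{3.3}$$

By Bernstein's inequality for polynomials and the Hahn–Banach theorem, there is a signed measure $\mu_j$ on $[-\frac12,\frac12]$, of total variation at most $4j$, such that $\int\phi\,d\mu_j=\phi'(0)$ for all polynomials $\phi$ of degree at most $2j$. With $G'$ an independent copy of $G$, put
$$\tilde Y_j=\int E\big[Y_j\{tG+(1-t^2)^{1/2}G'\}\,\big|\,G\big]\,d\mu_j(t).$$
Then $\tilde Y_j\in4jT$. This operation multiplies the Hermite component of degree $i$ by $\int t^id\mu_j$. Hence $\tilde Y_j$ differs from the linear component $E(Y_jG^\top)G$ by at most $4j\,4^{-j}2^jn^{-1/2}$ in $L^2$. Summing over $j$, we see that $DG$ is within $Cn^{-1/2}$ in $L^2$ of a random element of $CT$.

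For an integer $k\le n$, let $\rho_k=n^{1/2}k^{-1}(k/n)^\theta$, so that $\rho_k\ge n^{-1/2}$. By (3.1) and Anderson's inequality, $P(|DG|\le C\rho_k)\ge e^{-k}/2$. If $d_k$ is the $k$th largest eigenvalue of $D$, the same probability is at most $\{C\rho_k/(d_kk^{1/2})\}^k$. Therefore $nd_k\le C(n/k)^{3/2-\theta}$, and
$$\operatorname{tr}B^{-q}=\sum_k(nd_k)^{q/(q+1)}\le C\sum_k(n/k)^{(3-2\theta)/(3-\theta)}\le Cn.$$

Taking the inner product of (3.3) with $B$ gives $\ell(BT_j)\le Cj^3$. By (3.1), $T$ is covered by at most $e^{k/2}$ translates of $2T_j$ for some $j\le C\kappa_k$. By Sudakov's inequality, $BT_j$ is covered by at most $e^{k/2}$ balls of radius $Cj^3k^{-1/2}$. Thus $BT$ is small as asserted, with $U$ the intersection of $4BT_j$ and a ball. □

Fix this $B$. There is a set $J_0$ of at least $n/2$ coordinates such that
$$(B^{-q})_{ii}\le C,\quad\text{and hence}\quad(B^{-2})_{ii}\le C,\qquad i\in J_0.\tag{3.4}$$

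Let $\psi$ be the nearest point map onto $BT$. Its Jacobian $\nabla\psi$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$. For $k=1,2,4,\dots\le n$ and $c\in BT$, put
$$s_k=\kappa_k^3/k,\qquad u_k=\psi(c+s_kG)-c,\qquad\Theta_k(c)=E\nabla\psi(c+s_kG).$$
The vector $u_k$ maximizes $s_k\langle u,G\rangle-|u|^2/2$ over the convex set $BT-c$, which contains $0$. So $|u_k|^2\le s_k\langle u_k,G\rangle$, and the latter is at most twice the maximum. Gaussian integration by parts and (3.2) give
$$\Theta_k(c)=s_k^{-1}E(u_kG^\top),\qquad E|u_k|^2\le C\kappa_k^6/k,\qquad\operatorname{tr}\Theta_k(c)\le Ck.\tag{3.5}$$

For symmetric matrices $H$ define, summing over the same values of $k$,
$$\mathcal Q(c,H)^2=\kappa_1^{-8}\|BH\|_{\rm HS}^2+\sum_kk\kappa_k^{-8}\operatorname{tr}\big[HB\{\mathrm{Id}-\Theta_k(c)\}BH\big].$$
Let $\mathcal H$ be the set of symmetric $H$ with $\mathcal Q(c,H)\le1$ for some $c=c(H)\in BT$. Define the seminorm
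$$\Delta_0(v)=\sup_{H\in\mathcal H}\Big|\sum_{i\in J_0}v_iH_{ii}\Big|.$$

**LEMMA 3.3.** *For every smooth $F$ with bounded derivatives and every $v\in\mathbb R^n$,*
$$\Big|\sum_{i\in J_0}v_iE\,\partial_{ii}F(G)\Big|\le C\Delta_0(v)\{E\|\nabla F(G)\|_*^{p'}\}^{1/p'}.$$

PROOF. The smooth function $\Phi_k(c)=\frac12E\operatorname{dist}(c+s_kG,BT)^2$ has Hessian $\mathrm{Id}-\Theta_k(c)$. It equals $ns_k^2/2$ minus the mean of the maximum considered above. So its oscillation on $BT$ is at most $C\kappa_k^6/k$. Also $|c|\le C\kappa_1^3$ on $BT$, by Lemma 3.2. Hence
$$\Phi(c)=\tfrac12\kappa_1^{-8}|c|^2+\sum_kk\kappa_k^{-8}\Phi_k(c)$$
has oscillation at most $C$ on $BT$, and $\mathcal Q(c,H)^2=\operatorname{tr}\{HB\nabla^2\Phi(c)BH\}$.

Let $W$ be Brownian motion in $\mathbb R^n$. Put $Y_t=E\{\nabla F(W_1)\mid W_t\}$ and $H_t=E\{\nabla^2F(W_1)\mid W_t\}$. Then $H_t$ is symmetric and $dY_t=H_t\,dW_t$. For integers $j$ let $\tau_j=1\wedge\inf\{t:\|Y_t\|_*\ge2^j\}$. Between $\tau_{j-1}$ and $\tau_j$ the point $c_t=2^{-j}BY_t$ lies in $BT$. Itô's formula gives
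$$E\int_{\tau_{j-1}}^{\tau_j}\mathcal Q(c_t,H_t)^2dt\le C4^jP(\tau_{j-1}<1).$$
By the Cauchy–Schwarz inequality, the corresponding integral of $\mathcal Q$ has mean at most $C2^jP(\tau_{j-1}<1)$.

By homogeneity, $|\sum_{J_0}v_iH_{ii}|\le\Delta_0(v)\mathcal Q(c,H)$. Before all the $\tau_j$, both $Y_t$ and $H_t$ vanish. Since $EH_t=E\nabla^2F(G)$ for every $t$, summing over $j$ bounds the left side of the lemma by $C\Delta_0(v)E\sup_t\|Y_t\|_*$. Now apply Doob's inequality. □

We record a consequence of (3.5). For $H\in\mathcal H$ and real $0<k\le n$,
$$\min_{\operatorname{rank}N\le k}\|BH-N\|_{\rm HS}\le C\kappa_k^4k^{-1/2},\qquad\min_{\operatorname{rank}N\le k}\|BH-N\|_{\rm op}\le C\kappa_k^4k^{-1}.\tag{3.6}$$
For the first bound, project $BH$ onto the eigenvectors of $\Theta_{k'}(c)$ with eigenvalue at least $1/2$, where the dyadic number $k'$ is a small constant multiple of $k$. If $k$ is too small for this, take $N=0$. For the second, apply the first with $k/2$ and remove the $\lfloor k/2\rfloor$ largest singular values of the remainder.

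In the next two lemmas $m$ is a power of two with $1\le m\le n$, and $L$ is the largest power of two not exceeding $(n/m)^{\theta/40}$. We write $a\lesssim b$ for $a\le C\kappa_m^Cb$. The next lemma applies to all small sets of rows at once, including sets which depend on $H$.

**LEMMA 3.4.** *If $H\in\mathcal H$, $J\subset J_0$ and $|J|\le mL^7$, then $P_JH=H'+H''$, where $\operatorname{rank}H'\le2mL^{-4}$ and $\|H''\|_{\rm tr}\lesssim L^{-1}$.*

PROOF. Put $R=P_JB^{-1}$. By (3.4), $\|R\|_{\rm HS}^2\le CmL^7$. So there is an orthogonal projection $Q$, of corank at most $mL^{-4}$, with $\|QR\|_{\rm op}^2\le CL^{11}$. By (3.6), $BH=N'+N''$ with $\operatorname{rank}N'\le mL^{-4}$ and $\|N''\|_{\rm op}\lesssim L^4/m$.

Take $k=mL^{10}\le n$ and $\Theta=\Theta_k(c(H))$. Then
$$P_JH=(\mathrm{Id}-Q)RBH+QR\Theta N'+QR(\mathrm{Id}-\Theta)BH+QR\Theta N''.$$
The first two terms form $H'$. The third has trace norm at most
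$$\|R\|_{\rm HS}\|(\mathrm{Id}-\Theta)BH\|_{\rm HS}\lesssim(mL^7/k)^{1/2}\le L^{-1}.$$

For the fourth, put $u=QRu_k$. Then $u\in2QP_JT$ and $E|u|^2\lesssim L/m$. By (3.5) there is an orthogonal matrix $O$ with $\|QR\Theta\|_{\rm tr}=s_k^{-1}E\langle u,OG\rangle$. Since $(m/n)^\theta\le L^{-40}$, Lemma 3.1 shows that $QP_JT$ is $(CL^{-16},mL^{-40})$-small. Apply (3.2) with $s=L^{24}/m$ to obtain
$$E\langle u,OG\rangle\le s^{-1}\big(CL^8/m+\tfrac12E|u|^2\big)\lesssim L^{-16}.$$
The fourth term therefore has trace norm $\lesssim kL^{-16}L^4/m=L^{-2}$. □

**LEMMA 3.5.** $E\Delta_0(G)\le C$.

PROOF. Let $\mathcal D=\{(H_{ii})_{i\in J_0}:H\in\mathcal H\}$. We bound its covering numbers. Fix $m$ and a finite family $\mathcal P\subset\mathcal H$.

*Common subspaces.* Let $k$ be a power of two with $1\le k\le m$. By Lemma 3.2, for a fraction at least $e^{-k}$ of the family the points $c(H)$ lie within $Cs_kk^{1/2}$ of one point $c_0$. Call $y$ good for $H$ if
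$$\operatorname{tr}\nabla\psi(y)\le Ck,\qquad\operatorname{tr}\big[HB\{\mathrm{Id}-\nabla\psi(y)\}BH\big]\le4\kappa_k^8/k.$$
By (3.5) and Markov's inequality, $c(H)+s_kG$ is good with probability at least $1/2$. By the Cauchy–Schwarz inequality, $c_0+s_kG$ is good with probability at least $\frac14\exp\{-|c(H)-c_0|^2/s_k^2\}\ge e^{-Ck}$. So a single $y$ is good for a fraction $e^{-Ck}$ of the family. The eigenvectors of $\nabla\psi(y)$ with eigenvalue at least $1/2$ span a space of dimension at most $Ck$.

Do this successively for $k=1,2,4,\dots,m$, and add the spaces. We obtain a subfamily $\mathcal P'$ with $|\mathcal P'|\ge e^{-Cm}|\mathcal P|$, and increasing orthogonal projections $V_k$, such that
$$\operatorname{rank}V_k\le Ck,\qquad\|(\mathrm{Id}-V_k)BH\|_{\rm HS}\le C\kappa_k^4k^{-1/2},\qquad H\in\mathcal P'.\tag{3.7}$$
For $k=\frac12,\frac14,\dots$ put $V_k=0$. Then (3.7) still holds.

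*A decomposition of the diagonal.* For $\eta=2^{-j}\le1/L$, let $F_\eta$ be the projection onto the eigenvectors of $B$ with eigenvalue at most $\eta^{1/q}$. Let $\Pi_\eta$ be the orthogonal projection onto the sum of the ranges of $F_\eta$ and $B^{-1}V_{\eta m}$. These projections increase with $\eta$ and vanish for small $\eta$. They satisfy
$$\|(\mathrm{Id}-\Pi_\eta)B^{-1}\|_{\rm op}\le\eta^{-1/q},\qquad(\mathrm{Id}-\Pi_\eta)B^{-1}V_{\eta m}=0.\tag{3.8}$$

Since $F_\eta\le\eta B^{-q}$, the diagonal of $F_\eta$ is at most $C\eta$ on $J_0$. The projection $\Pi_\eta-F_\eta$ has rank at most $C\eta m$, so its diagonal exceeds $(j+1)^2\eta$ in at most $Cm/(j+1)^2$ places. Hence there is a set $J_1\subset J_0$ with $|J_1|\le Cm$ such that, for all these $\eta$,
$$|\Pi_\eta\delta_i|\le C(j+1)\eta^{1/2},\qquad i\in J_0\setminus J_1.\tag{3.9}$$

Write $\Pi=\Pi_{1/L}$. Because $H$ is symmetric, its diagonal equals that of
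$$H(\mathrm{Id}-\Pi)+(\mathrm{Id}-\Pi)H\Pi+\sum_{\eta\le1/(2L)}(\Pi_{2\eta}-\Pi_\eta)H(\Pi_{2\eta}+\Pi_\eta).\tag{3.10}$$
Indeed, the last sum differs from $\Pi H\Pi$ by an antisymmetric matrix.

*The terms after the first.* By (3.8) and (3.9), each of these has the form $R(\mathrm{Id}-V_{\eta m})BHR'$. Here $R$ and $R'$ do not depend on $H\in\mathcal P'$, $\|R\|_{\rm op}\le\eta^{-1/q}$, and $|R'\delta_i|\le C(j+1)\eta^{1/2}$ on $J_0\setminus J_1$. Split
$$\mathrm{Id}-V_{\eta m}=\sum_{\eta m\le k<m}(V_{2k}-V_k)+(\mathrm{Id}-V_m),$$
where the sum has $j$ dyadic terms. For $V=V_{2k}-V_k$, and with sums over $J_0\setminus J_1$,
$$\Big|\sum_iG_i(RVBHR')_{ii}\Big|\le\|VBH\|_{\rm HS}\Big\|\sum_iG_i(VR^\top\delta_i)(R'\delta_i)^\top\Big\|_{\rm HS}.$$
The last factor has mean square at most $C(j+1)^2\eta^{1-2/q}k$, and $1-2/q=\theta$. By (3.7), these diagonals form a set of width at most $C(j+1)(\kappa_m+j)^4\eta^{\theta/2}$.

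The diagonal arising from $\mathrm{Id}-V_m$ has Euclidean norm at most
$$\max_i|R'\delta_i|\ \|R(\mathrm{Id}-V_m)BH\|_{\rm HS}\lesssim(j+1)\eta^{\theta/2}m^{-1/2}.$$
Now sum over $k$ and $\eta$. On $J_0\setminus J_1$ these terms contribute an element of a fixed set of width $\lesssim L^{-\theta/2}$, plus a vector of norm $\lesssim L^{-\theta/2}m^{-1/2}$.

*The first term.* Put $N=H(\mathrm{Id}-\Pi)$, so that $N^\top=(\mathrm{Id}-\Pi)B^{-1}BH$. By (3.7) and (3.8), $\|N\|_{\rm HS}\lesssim Lm^{-1/2}$. By (3.6) and (3.8), there is an orthogonal projection $V$, depending on $H$, with
$$\operatorname{rank}V\le mL^3,\qquad\|N(\mathrm{Id}-V)\|_{\rm HS}\lesssim L^{-1}m^{-1/2}.$$
Let $J=\{i\in J_0:V_{ii}>L^{-4}\}$, so that $|J|\le mL^7$. For $i\in J_0\setminus J$ we have $|(NV)_{ii}|\le L^{-2}|N^\top\delta_i|$. Thus the diagonal of $N$ on $J_0\setminus J$ has norm $\lesssim L^{-1}m^{-1/2}$.

On $J$ use Lemma 3.4, and let $Q$ project onto the range of $H'$. Then
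$$\sum_{i\in J}|N_{ii}|\le\|QP_JN\|_{\rm tr}+\|(\mathrm{Id}-Q)P_JN\|_{\rm tr}\le(2mL^{-4})^{1/2}\|N\|_{\rm HS}+\|H''\|_{\rm tr}\lesssim L^{-1}.$$

*Covering.* For a sufficiently large $C_1=C_1(p)$, put
$$r_m=C_1\kappa_m^{C_1}(m/n)^{\theta^2/80}m^{-1/2}.$$
By Sudakov's inequality, a set of width one is covered by $e^{Cm}$ balls of radius $m^{-1/2}$. By Maurey's sampling argument, the unit ball of $\ell_1^n$ is covered by $\binom{2n+m}{m}\le e^{C\kappa_mm}$ such balls. It follows that, for a fraction $e^{-C\kappa_mm}$ of $\mathcal P$, the diagonals restricted to $J_0\setminus J_1$ lie in one ball of radius $r_m$.

Suppose now that the points of $\mathcal D$ given by $\mathcal P$ are $3r_m$-separated and lie in a ball of radius $Cr_m$. Since $|J_1|\le Cm$, a further fraction $e^{-Cm}$ have their $J_1$-coordinates in one ball of radius $r_m$. Only one matrix can then remain. Hence $|\mathcal P|\le e^{C\kappa_mm}$.

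To start the recursion, take $m=1$ and let $\mathcal P$ be a single matrix. The estimates above bound its diagonal on $J_0\setminus J_1$ by $Cr_1$. If $L\ge2$, Lemma 3.4 with $J=\{i\}$ has $H'=0$, and gives $|H_{ii}|\lesssim L^{-1}$ on $J_1$. If $L=1$, then $n\le C$ and $|H_{ii}|\le C$ by (3.4). In either case $\mathcal D$ lies in the ball of radius $Cr_1$ about the origin.

Since $r_{m/2}\le Cr_m$, induction shows that the entropy of $\mathcal D$ at radius $3r_m$ is at most $C\sum_{k\le m}\kappa_kk\le C\kappa_mm$, the sum being dyadic. Chaining up to the largest power of two $m_*\le n$ gives
$$\ell(\mathcal D)\le C\sum_m(\kappa_mm)^{1/2}r_m+3n^{1/2}r_{m_*}\le C.\qquad\square$$

In the last lemma $\mathcal W$ denotes the Wasserstein distance of order $p$ for $\|\cdot\|_T$, and $\varepsilon$ is a vector of independent random signs.

**LEMMA 3.6.** *Let $T\subset\mathbb R^n$ be compact, convex and symmetric. Suppose that, for all $J$ and $k>0$,*
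$$P_JT\text{ is covered by at most }e^k\text{ balls of radius }a|J|^{1/2}k^{\theta-1}.\tag{3.11}$$
*Let $\nu_\varepsilon$ be the centred normal law with covariance $\operatorname{diag}(1+\varepsilon_i)$. Then*
$$\mathcal W(\varepsilon,G)\le Can^\theta,\qquad\{E\,\mathcal W(\nu_\varepsilon,G)^p\}^{1/p}\le Can^\theta.\tag{3.12}$$

PROOF. After adding a small ball to $T$ and rescaling, we may assume that $T$ has nonempty interior and $a=1$. Then $n^{-\theta}T$ satisfies (3.1), and Lemmas 3.3 and 3.5 deal with at least half the coordinates.

Let $J$ be the set of remaining coordinates. Condition on $G_i$ for $i\notin J$, and apply the same lemmas to $|J|^{-\theta}P_JT$. The gauge of $P_J\nabla F$ with respect to $P_JT$ is at most $\|\nabla F\|_*$. Repeating this, we obtain a seminorm $\Delta$ with $E\Delta(G)\le C\sum_j(2^{-j}n)^\theta\le Cn^\theta$ and
$$\Big|\sum_{i=1}^nv_iE\,\partial_{ii}F(G)\Big|\le\Delta(v)\{E\|\nabla F(G)\|_*^{p'}\}^{1/p'}.\tag{3.13}$$
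If the $v_i$ are independent, centred and bounded by an absolute constant, then symmetrization, contraction and Kahane's inequality give $E\Delta(v)^p\le Cn$.

We shall use two paths $U_t$, $0\le t\le1$. In each, $U_t$ has the law of $(1-t)^{1/2}G$ plus an independent vector, and we shall show that
$$\Big|\frac d{dt}EF(U_t)\Big|\le\frac b{2(1-t)^{1/2}}\{E\|\nabla F(U_t)\|_*^{p'}\}^{1/p'}.\tag{3.14}$$
This implies $\mathcal W(U_0,U_1)\le b$, by the following argument of Kuwada [15]. The densities are smooth for $0<t<1$, so (3.14) extends to bounded Lipschitz $F$. Put $u=1-(1-t)^{1/2}$ and
$$F_u(x)=\inf_y\{F(y)+\|x-y\|_T^p/(pu^{p-1})\}.$$
Then $\partial_uF_u=-\|\nabla F_u\|_*^{p'}/p'$ almost everywhere. By Young's inequality, $EF_u(U_t)$ has derivative at most $b^p/p$ with respect to $u$. Integration and Kantorovich duality give the claim.

First fix $\varepsilon$ and let $U_t$ be centred normal with covariance $\operatorname{diag}(1+t\varepsilon_i)$. The derivative in (3.14) is $\frac12\sum\varepsilon_iE\,\partial_{ii}F(U_t)$. Applying (3.13) conditionally gives (3.14) with $b=\Delta(\varepsilon)$. This proves the second bound in (3.12).

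For the first bound, let the $\xi_i$ be independent, each being a random sign with probability $\frac12$ and standard normal otherwise. Put $\beta_i=0$ in the first case and $\beta_i=1+I(|\xi_i|<1)/\{2\varphi(\xi_i)\}$ in the second, where $\varphi$ is the normal density. Then $\beta_i$ is bounded, $E\beta_i=1$, and
$$E\{\xi_i\phi(\xi_i)\}=\tfrac14\int_{-1}^1\phi'+\tfrac12\int\phi'\varphi=E\{\beta_i\phi'(\xi_i)\}.$$
For $U_t=t^{1/2}\xi+(1-t)^{1/2}G$, the derivative in (3.14) is therefore $\frac12\sum E\{(\beta_i-1)\partial_{ii}F(U_t)\}$. Condition on $(\xi,\beta)$ and use (3.13) and Hölder's inequality. This gives $\mathcal W(\xi,G)\le Cn^\theta$.

Let $\Gamma$ be the maximum of $|J|^{-\theta}\mathcal W(P_J\varepsilon,P_JG)$ over nonempty $J$. Conditioning on the set of normal coordinates of $\xi$ gives $\mathcal W(\varepsilon,\xi)^p\le\Gamma^pn/2$. The same argument applies to every subset of coordinates. Hence $\Gamma\le C+2^{-\theta}\Gamma$, and so $\Gamma\le C$. □

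## 4. Proof of main theorem.

**STEP (i).** Upper bound. It suffices to treat finite $\mathcal F$. Indeed, couplings for increasing finite subclasses extend to couplings of the whole processes. These are tight on $\mathbb R^{\mathcal F}\times\mathbb R^{\mathcal F}$, and any limit satisfies (2.1). A regular conditional distribution then realizes $Z$ on an enlargement of the original space.

From now on $\mathcal W$ refers to the supremum norm on $\mathbb R^{\mathcal F}$, and $\mathcal N(\Sigma)$ is the centred normal law with covariance $\Sigma$. We use the facts that $\mathcal W^p$ is jointly convex and that $\mathcal W$ is subadditive over independent summands.

**PART (a).** Deterministic coefficients. A class *$t$-shatters* a finite set if there are levels $h_i$ such that every choice between $f_i\le h_i$ and $f_i\ge h_i+t$ is realized by some member. We use the following consequence of the theorem of Rudelson and Vershynin ([24], Theorem 1.3 and Section 5). If, for every $t>0$, all $t$-shattered sets have at most $(b/t)^\alpha$ elements, then for every probability measure $\mu$ the $L^2(\mu)$ entropy of the class at radius $t$ is at most $C_\alpha(b/t)^\alpha$.

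Suppose the symmetric convex hull of $\mathcal F$ $t$-shatters $m$ points. Take signs attaining their discrepancy. Two members of the hull satisfy $\varepsilon_i\{f(x_i)-f'(x_i)\}\ge t$ for all $i$, so $mt\le2Am^\theta$. We may therefore take $b=2A$ and $\alpha=1/(1-\theta)$. Thus the restriction of the hull to any design satisfies (3.11) with $a=CA$.

Condition (3.11) is preserved, up to a constant, when coordinates are multiplied by numbers in $[-1,1]$ and when two sets are added. Consider finitely many vectors in $\mathbb R^{\mathcal F}$ of the form
$$u_i(f)=a_if(x_i)-a_i'f(x_i'),\qquad b_i=\max(|a_i|,|a_i'|).$$
On the group $\{i:2^j<b_i\le2^{j+1}\}$, the symmetric convex hull of the vectors $(u_i(f))_i$ satisfies (3.11) with $a=CA2^j$. Apply Lemma 3.6 to each group and add. We find that both
$$\mathcal W\Big(\sum\varepsilon_iu_i,\sum G_iu_i\Big)\quad\text{and}\quad\Big[E\,\mathcal W\Big\{\mathcal N\Big(\sum(1+\varepsilon_i)u_iu_i^\top\Big),\mathcal N\Big(\sum u_iu_i^\top\Big)\Big\}^p\Big]^{1/p}\tag{4.1}$$
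are at most
$$CA\int_0^\infty(\#\{i:b_i>t\})^\theta\,dt.\tag{4.2}$$
If the $u_i$ are random, Minkowski's inequality and $p\theta=1$ bound the $L^p$ norm of (4.2) by
$$CA\int_0^\infty\Big\{\sum_iP(b_i>t)\Big\}^\theta dt.\tag{4.3}$$

**PART (b).** Random covariances. Let $\zeta_i=(e_if(X_i))_{f\in\mathcal F}$, let $\zeta_i'$ be independent copies, and put $D_i=(\zeta_i-\zeta_i')/2$. These vectors have finite $p$th moments because $M<\infty$. If $\Sigma$ is the covariance of $S$, then $\sum E(D_iD_i^\top)=\Sigma/2$.

Take independent copies $D_{il}$ of $D_i$, with $D_{i1}=D_i$, and put
$$\Sigma_k=2^{-k}\sum_i\sum_{l\le2^k}D_{il}D_{il}^\top.$$
By the strong law, $\Sigma_k\to\Sigma/2$ almost surely. Exchange $D_{il}$ and $D_{i,l+2^k}$ independently at random. This shows that the joint law of $(\Sigma_k,\Sigma_{k+1})$ is unchanged if $\Sigma_k$ is replaced by
$$2^{-k-1}\sum_i\sum_{l\le2^k}\big\{(1+\varepsilon_{il})D_{il}D_{il}^\top+(1-\varepsilon_{il})D_{i,l+2^k}D_{i,l+2^k}^\top\big\}.$$
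Condition on the data and apply the bound for the second quantity in (4.1) to each half of this sum. By (4.3),
$$\big[E\,\mathcal W\{\mathcal N(\Sigma_k),\mathcal N(\Sigma_{k+1})\}^p\big]^{1/p}\le C2^{k(\theta-1/2)}AM.$$
These bounds are summable because $p>2$. Hence
$$\big[E\,\mathcal W\{\mathcal N(\Sigma_0),\mathcal N(\Sigma/2)\}^p\big]^{1/p}\le CAM.\tag{4.4}$$

**PART (c).** Derivation of (2.1). Let $S_k$ be the average of $2^k$ independent copies of $S$, with $S_1$ formed from the $\zeta_i$ and $\zeta_i'$. Then $S$ has the law of $S_1+\sum\varepsilon_iD_i$. Condition on the data, apply the bound for the first quantity in (4.1), and then use (4.3) and (4.4). With $Z\sim\mathcal N(\Sigma)$ independent of the data, we obtain
$$\mathcal W(S,\,S_1+2^{-1/2}Z)\le CAM.$$
The variable $S_k$ is a sum of the same kind as $S$, with $2^kn$ terms and multipliers $2^{-k}e_i$. Its covariance is $2^{-k}\Sigma$, and its value of $M$ is $2^{k(\theta-1)}M$. Iteration gives
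$$\mathcal W\{S,\,S_k+(1-2^{-k})^{1/2}Z\}\le CAM\sum_{j<k}2^{j(\theta-1)}\le CAM.$$
Since $S_k\to0$ in $L^p$, we conclude that $\mathcal W(S,Z)\le CAM$. This is (2.1).

**STEP (ii).** Lower bound. Constants in this step are absolute. Fix $m$ design points and write $\|v\|=\sup_f|\sum v_if(x_i)|$. It suffices to find $v\in\{-1,0,1\}^m$, with at least $c_1m$ nonzero entries, such that $\|v\|\le Cw(m)$. Repeating this on the points where $v$ vanishes then proves (2.2) with $c=1-c_1$.

Take an optimal coupling of the Bernoulli errors $e$ with the normal variables $z$, and let $\sigma^2$ be their variance. By Markov's inequality, with probability at least $\frac12$ there are at most $0.004m$ successes and $\|e-z\|\le4w(m)$. At most $e^{m/20}$ outcomes have so few successes.

Let $\gamma$ be standard normal measure on $\mathbb R^m$ and $K=\{v:\|v\|\le4w(m)/\sigma\}$. Then at most $e^{m/20}$ translates of $K$ cover a set of $\gamma$-measure at least $\frac12$. By Anderson's inequality, $\gamma(K)\ge\frac12e^{-m/20}$.

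Since $K$ is symmetric, $\gamma(\varepsilon+K)\ge e^{-m/2}\gamma(K)$ for each sign vector $\varepsilon$. Therefore
$$\sum_\varepsilon\gamma(\varepsilon+K)\ge\tfrac12(2e^{-0.55})^m\ge\tfrac12(1.15)^m,$$
and some point belongs to at least this many of the sets $\varepsilon+K$. If $c_1$ is small and $m\ge m_0$, that number exceeds the size of a Hamming ball of radius $c_1m$. Two of the corresponding sign vectors, $\varepsilon$ and $\varepsilon'$, then differ in at least $c_1m$ places. The vector $v=(\varepsilon-\varepsilon')/2$ lies in $K$, as required.

For $m<m_0$ take $v=\delta_1$, reducing $c_1$ if necessary. Under any coupling $E|e_1-z_1|$ exceeds a positive absolute constant, so $\|\delta_1\|\le Cw(1)\le Cw(m)$. This proves (2.2). The last assertion of the theorem follows from (2.1), (2.2) and the bound $M\le n^{1/p}$ for Bernoulli errors. □
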